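# Eigenvector Deflation for Estimating the Trace of a Non-Hermitian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deflating singular vectors is a standard way to lower the variance of the Hutchinson trace estimator. For non-Hermitian matrices, deflating eigenvectors is reported to work poorly. We study why, in the model of Gambhir, Stathopoulos and Orginos, where the singular values are arbitrary and the singular vectors are random unitary matrices. The outcome is decided by the projector that is built from the eigenvectors. We make two contributions.

First, we show that projecting the $k$ dominant eigenvectors orthogonally out of the range of the matrix is at least as good as the randomized range finder with $k$ vectors. This holds for every size, spectrum and $k$, as a stochastic domination of all singular values of the remainder.

Second, we give an exact formula for the mean squared norm of the remainder left by the usual oblique spectral projector. Under a mild condition that allows any condition number, we derive sharp asymptotics. For typical spectra the oblique projector loses a factor of order $\sqrt k$, and it can multiply the undeflated variance by a factor of order $\sqrt N$.

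## 1. Introduction

The Hutchinson method [2] estimates the trace of an $N\times N$ matrix $B$ by averaging quadratures $t(B)=\mathbf z^HB\mathbf z$ over random vectors $\mathbf z$. With $\mathbb Z_4$ noise, one sample has variance
$$\operatorname{Var}(t(B))=\|B\|_F^2-\sum_i|B_{ii}|^2 .$$
Deflation computes the trace of a low rank part of a matrix $A$ directly and samples only the remainder. In Lattice QCD, $A$ is the inverse of the Dirac operator.

Gambhir, Stathopoulos and Orginos [1] analyzed deflation by singular triplets. In their non-Hermitian model, $A=U\Sigma V^H$ with fixed $\sigma_1\ge\dots\ge\sigma_N$ and independent Haar unitary $U,V$. Removing $k$ triplets leaves the expected variance $(1-1/N)\sum_{j>k}\sigma_j^2$.

Linear solvers often supply eigenvectors rather than singular vectors. Section 5.1 of [1] reports that these were ineffective in experiments, and [3] notes that deflating them can raise the variance. Orthogonal and oblique projectors have been compared numerically for multigrid subspaces [4, 5]. We know of no analysis of eigenvector deflation, and we ask what it does in the model of [1].

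Let $\Pi$ be the orthogonal projector onto the span of the $k$ right eigenvectors whose eigenvalues have largest modulus. Let $P_r$ be the spectral projector for the eigenvalues in $|z|<r$. There are three natural remainders,
$$(I-\Pi)A,\qquad A(I-\Pi),\qquad AP_r. \tag{1.1}$$
The third is the usual one, obtained by subtracting terms from the eigenvector expansion. If $k$ eigenvalues lie outside the circle, the three have the same eigenvalues, and for normal $A$ they coincide.

Our first contribution compares $(I-\Pi)A$ with the remainder of the randomized range finder [7], which is the deflation used in Hutch++ [6]. The closest earlier results concern only the eigenvalues of $A$. Dedieu and Shub [11] compared their moduli with volume growth on a random subspace, and Kieburg and Kösters [12] found their joint law. We extend the comparison to every singular value of the leading and trailing blocks of the Schur form.

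Our second contribution concerns $AP_r$, whose norm depends on overlaps between eigenvectors. Exact overlap formulas are known for the Ginibre ensemble [15, 16] and a few other solvable ensembles [17]. For general singular values, large-$N$ formulas have been derived for well separated eigenvalues [18, 19]. These diverge when integrated across the circle $|z|=r$, which is where the norm of $P_r$ comes from. We obtain exact formulas for $E\|P_r\|_F^2$ and $E\|AP_r\|_F^2$ with arbitrary singular values, and then the asymptotics of all three variances.

## 2. The effect of orthogonal deflation on variance

Throughout, $A=U\Sigma V^H$ as above, and the numbers $a_j=\sigma_j^2$ are positive and not all equal. We write $\Delta$ for the Vandermonde determinant.

Number the diagonal of an upper triangular matrix $T$ from the bottom, and put $y_p=\log|T_{N-p,N-p}|^2$ for $0\le p<N$. Let $T_{[m]}$ be the trailing $m\times m$ block. Let $x^m$ list the logarithms of its squared singular values, with sum $|x^m|$. The rows $x^1,\dots,x^N$ interlace, so they form a Gelfand–Tsetlin pattern $x(T)$. Moreover $y_m=|x^{m+1}|-|x^m|$.

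Let $A=QR$ be the QR factorization. Inside probabilities and expectations, $y_p$ and $\tau_p=e^{y_p}$ refer to $R$. Define
$$\omega=e^{-\sum_p p\,y_p}\,\mathrm{Law}(x(R)),$$
and let $h$ be the image of $\omega$ under $x\mapsto y$. For a function $f$ of $N$ complex variables, $\langle f\rangle$ denotes its integral when the logarithms of the squared moduli have measure $h$ and the arguments are independent and uniform.

The first lemma collects known facts in the form we need (compare [12]).

**Lemma 2.1.** *(i) If the $a_j$ are distinct, $\omega$ is a multiple of Lebesgue measure on the patterns with top row $(\log a_j)$.*

*(ii) The measure $h$ is symmetric.*

*(iii) Let $T$ be a Schur form of $A$ with its eigenvalues in uniformly random order, and let $D$ be an independent uniform diagonal unitary matrix. If $F$ is bounded and invariant under conjugation by diagonal unitaries, then*
$$EF(T)=\frac1{N!}E\Big[F(DR)\,|\Delta(\operatorname{diag}DR)|^2\prod_p\tau_p^{-p}\Big].$$

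*Proof.* The eigenvalues of the nested principal blocks of a Haar-conjugated Hermitian matrix with simple spectrum are uniform on the interlacing polytope [20]. The trailing blocks of $(A^HA)^{-1}$ have eigenvalues $e^{-x^m_j}$. The Jacobian $\exp(-\sum_{m<N}|x^m|)$ is proportional to $e^{\sum py_p}$, which gives (i).

Given the other rows, $x^m$ ranges over a box $\prod_j[l_j,u_j]$ with $\sum_j(l_j+u_j)=|x^{m-1}|+|x^{m+1}|$. The Bender–Knuth reflection $\varrho_m:x^m_j\mapsto l_j+u_j-x^m_j$ preserves $\omega$ and exchanges $y_{m-1}$ with $y_m$. This gives (ii), by continuity also for repeated $a_j$.

Suppose $A$ has a density $f$ that depends only on its singular values. By the classical Schur and QR Jacobians, $T$ and $DR$ have densities proportional to $|\Delta|^2f$ and $e^{\sum py_p}f$. The average of $|\Delta|^2$ over the arguments is $\sum_\pi e^{\sum\pi(p)y_p}$, summed over permutations of $0,\dots,N-1$. So (ii) fixes the constant $1/N!$. For continuous $F$ supported in $\{\Delta\ne0\}$, both sides are continuous in $\Sigma$, so the identity holds for each fixed $\Sigma$. The right side gives that set full mass, which proves (iii). ∎

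Thus $Ef=\langle f|\Delta|^2\rangle/N!$ for symmetric functions $f$ of the eigenvalues, and their squared moduli, as a set, are distributed as $\{\tau_p\}$. Each $\tau_p$ and $\tau_p-\tau_q$ is a real analytic function of $V$. Taking permutation matrices for $V$ shows that it is not constant. Hence the remainders (1.1) are almost surely well defined.

**Lemma 2.2.** *If $B$ is $A$ or any matrix in (1.1), then*
$$\frac{N-1}{N+1}E\|B\|_F^2\le E\operatorname{Var}(t(B))\le\frac N{N+1}E\|B\|_F^2 .$$

*Proof.* The law of $B$ is invariant under unitary conjugation, so
$$E\operatorname{Var}(t(B))=\frac{N\,E\|B\|_F^2-E|\operatorname{Tr}B|^2}{N+1}.$$
The nonzero eigenvalues of $B$ are eigenvalues $z_i$ of $A$, selected by their moduli. For $i\ne j$, the average of $z_i\bar z_j|\Delta|^2$ over the arguments involves only pairs of permutations that differ by the transposition $(ij)$. It is therefore nonpositive. Hence $E|\operatorname{Tr}B|^2$ is at most the expected sum of the selected $|z_i|^2$, which is at most $E\|B\|_F^2$. ∎

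The next proof uses two classical theorems.

- Efron [21]: if $X_1,\dots,X_m$ are independent with log-concave densities and $F$ is increasing in each coordinate, then $E[F(X)\mid\sum X_i=s]$ is increasing in $s$.
- Strassen [22]: if $EF(X)\le EF(X')$ for all bounded increasing $F$, then there is a coupling with $X\le X'$ coordinatewise.

**Theorem 2.3.** *Let $T$ be the Schur form of $A$ with moduli decreasing down the diagonal. There is a coupling of $T$ and $R$ in which*
$$\sigma_j(T_{[m]})\le\sigma_j(R_{[m]})\qquad\text{for all }1\le j\le m\le N.$$
*There is also a coupling in which the leading blocks satisfy all the reverse inequalities.*

*Proof.* Stochastic order survives weak limits, so assume that the $a_j$ are distinct. Relative to $\omega$, the pattern $x(R)$ has density $g_0=e^{\sum py_p}$. By Lemma 2.1, $x(T)$ has density
$$g_1=\mathbf 1_{\{y_0<\dots<y_{N-1}\}}\sum_\pi e^{\sum\pi(p)y_p}.$$
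For a density $g$ that depends only on $y$, put $K_mg=(g+g\circ\varrho_m)\mathbf 1_{\{y_{m-1}<y_m\}}$. Since $h$ is symmetric, $(K_mg)h$ is the image of $gh$ under the map that sorts the pair $y_{m-1},y_m$. Applying the $K_m$ in the order of a bubble sort therefore carries $g_0$ to $g_1$.

For a bounded increasing function $F$ of the pattern,
$$\int Fg\,d\omega-\int F\,K_mg\,d\omega=\int_{y_{m-1}>y_m}g\,(F-F\circ\varrho_m)\,d\omega .$$
Condition on the other rows and on $|x^m|$, which together determine $y$. Under $\omega$, the row $x^m$ is then a vector of independent uniform variables conditioned to have sum $|x^{m-1}|+y_{m-1}$. Its reflection is the same vector conditioned to have the smaller sum $|x^{m-1}|+y_m$. By Efron's theorem the integral is nonnegative. Strassen's theorem gives the first coupling.

For the leading blocks, apply [20] to $A^HA$. The Jacobian is again $e^{\sum py_p}$, and each sorting step now increases a row sum. The same argument gives the second coupling. ∎

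**Corollary 2.4.** *Let $\Omega$ be an $N\times k$ complex Gaussian matrix and $\Pi_\Omega$ the orthogonal projector onto the range of $A\Omega$. In every unitarily invariant norm, $\|(I-\Pi)A\|$ is stochastically dominated by $\|(I-\Pi_\Omega)A\|$. In particular,*
$$E\operatorname{Var}\big(t((I-\Pi)A)\big)\le\frac k{k-j}\sum_{i>j}\sigma_i^2,\qquad 0\le j<k .$$

*Proof.* The nonzero singular values of $(I-\Pi)A$ are those of $T_{[N-k]}$. By invariance of $V$, those of $(I-\Pi_\Omega)A$ are distributed as those of $R_{[N-k]}$. The displayed quantity bounds $E\|(I-\Pi_\Omega)A\|_F^2$ by the complex case of the standard range finder estimate [7, 8]. ∎

**Remark 1.** For every spectrum, $2j$ eigenvectors thus leave at most twice the mean squared Frobenius norm left by $j$ singular triplets. Taking determinants of the leading blocks in Theorem 2.3 recovers the inequality of [11].

## 3. The effect of oblique deflation on variance

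Let $Z=(z_1,\dots,z_N)$ be the eigenvalues, $t_j=|z_j|^2$, and $E_j$ the rank one spectral projectors. Put $\mathcal A(z)=A\operatorname{adj}(z-A)$. Then
$$\mathcal A(z_i)=z_i\prod_{j\ne i}(z_i-z_j)\,E_i. \tag{3.1}$$
All mean overlaps are therefore encoded in
$$H(z,w;Z)=E[\operatorname{Tr}\mathcal A(z)\mathcal A(w)^H\mid Z],$$
which is a polynomial in $z$ and $\bar w$.

We first average over $\Sigma$, so that $A$ has a smooth density with compact support in $GL_N(\mathbb C)$. We average $h$ in the same way and call this the *smooth case*. By the Schur Jacobian, $h$ and $Hh$ then have smooth, compactly supported densities.

**Proposition 3.1.** *In the smooth case, let $\ell\in\mathbb C^N$ have distinct entries and let $\ell-\ell'\in\mathbb Z^N$. Then*
$$\langle Z^\ell\bar Z^{\ell'}H\rangle=\sum_i\Big\langle Z^\ell\bar Z^{\ell'}\,t_i\prod_{j\ne i}\Big[(z-z_j)\overline{(w-z_j)}+\frac{z\bar w-t_j}{\ell_i-\ell_j}\Big]\Big\rangle. \tag{3.2}$$

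*Proof.* *Step 1: an orthogonal system.* For a partition $\mu$, let $(\rho_\mu,V_\mu)$ be the irreducible representation of $GL_N$, with character $s_\mu$. Put $m_j=\mu_j+N-j$. Lemma 2.1 gives $E|s_\mu(A)|^2=\langle t^m\rangle$. By Schur orthogonality in $U$ and $V$,
$$E\big[\operatorname{Tr}(B\rho_\mu(A))\,\overline{\operatorname{Tr}(C\rho_{\mu'}(A))}\big]=\delta_{\mu\mu'}\frac{\langle t^m\rangle}{\dim V_\mu}\operatorname{Tr}BC^H .$$

When $\mu-e_i$ is a partition, let $\iota=\sum_a\iota_a\otimes e_a$ be an isometric intertwiner from $V_\mu$ into $V_{\mu-e_i}\otimes\mathbb C^N$. Define the matrix $Y_{\mu,i}$ by $(Y_{\mu,i})_{ab}=\operatorname{Tr}(\iota_a\rho_\mu(A)\iota_b^H)$. Different $\mu$ give orthogonal matrices, and
$$E\operatorname{Tr}Y_{\mu,i}Y_{\mu,i'}^H=\frac{\langle t^m\rangle}{\dim V_\mu}\Big\|\sum_a\iota_a\iota_a'^H\Big\|_F^2=\delta_{ii'}\langle t^m\rangle\prod_{j\ne i}\Big(1-\frac1{m_i-m_j}\Big)^{-1}. \tag{3.3}$$
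Indeed, the sum over $a$ is an intertwiner, so it equals $\delta_{ii'}\dim V_\mu/\dim V_{\mu-e_i}$ times the identity. Weyl's dimension formula gives the product.

*Step 2: expansion.* Let $\mathsf a$ be the antisymmetrizing projector on $p$ tensor factors, and let $C_p=p\operatorname{Tr}_{1,\dots,p-1}(\mathsf aA^{\otimes p})$. Then $\mathcal A(z)=\sum_p(-1)^{p-1}z^{N-p}C_p$.

Fix a partition $\nu$. By Pieri's rule, $V_\nu\otimes\Lambda^p$ is the multiplicity free sum of the $V_\mu$ with $\mu=\nu+e_I$ and $|I|=p$. The matrix $s_\nu C_p$ is a partial trace over $V_\nu\otimes\Lambda^{p-1}$. Decomposing that space gives
$$s_\nu(A)\,C_p=\sum_\mu\sum_{i\in I}\varpi_i\,Y_{\mu,i}.$$
Here $\varpi_i/p$ is the squared length of the projection of a unit vector of $V_\mu\subset V_\nu\otimes\Lambda^p$ onto $V_{\mu-e_i}\otimes\mathbb C^N$.

To find $\varpi_i$, embed $V_\nu$ in a tensor power. Let $X_1,\dots,X_p$ be the Jucys–Murphy elements of the $p$ added factors, shifted by $N$. They commute, and they act by the shifted contents $m_j$, $j\in I$, of the added boxes [23]. They also satisfy $\mathsf s_aX_{a+1}-X_a\mathsf s_a=1$, where $\mathsf s_a$ is the adjacent transposition.

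With $r_a=(x-X_a)^{-1}$, this reads $\mathsf s_ar_{a+1}-r_a\mathsf s_a=r_ar_{a+1}$. Now $\mathsf a\mathsf s_a=\mathsf s_a\mathsf a=-\mathsf a$, and $\mathsf s_a$ commutes with $r_b$ for $b>a+1$. Descending induction gives
$$\mathsf a\,r_p\,\mathsf a=\mathsf a\,r_a\prod_{b>a}(1-r_b)\,\mathsf a\qquad\text{for every }a.$$
The sum over $a$ telescopes, so
$$\sum_{i\in I}\frac{\varpi_i}{x-m_i}=1-\prod_{j\in I}\Big(1-\frac1{x-m_j}\Big),\qquad \varpi_i=\prod_{j\in I\setminus i}\Big(1-\frac1{m_i-m_j}\Big).$$

Let $\ell,\ell'$ be the shifted forms of partitions $\nu,\nu'$. By (3.3), $E[s_\nu\bar s_{\nu'}\operatorname{Tr}C_pC_{p'}^H]$ is the sum of
$$\langle t^m\rangle\sum_{i\in I\cap J}\ \prod_{j\in I\cap J\setminus i}\Big(1-\frac1{\ell_i-\ell_j}\Big)\prod_{j\notin I\cup J}\Big(1+\frac1{\ell_i-\ell_j}\Big) \tag{3.4}$$
over all $I,J$ of sizes $p,p'$ such that $m=\ell+e_I=\ell'+e_J$ has distinct entries. Terms for which $\mu-e_i$ is not a partition vanish.

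Now expand the right side of (3.2) and antisymmetrize in $\ell'$. We get the same terms, together with terms in which some $m_a=m_{a+1}$. In those, $a\notin I$, $a+1\in I$, and exactly one of $a,a+1$ lies in $J$. Exchanging $a$ and $a+1$ in both $J$ and $\ell'$ reverses the sign. It preserves (3.4), because the factors for $a$ and $a+1$ multiply to one and the summand $i=a+1$ is zero. So these terms cancel, and (3.2) holds when tested against $s_\nu\bar s_{\nu'}|\Delta|^2$.

*Step 3: extension.* The right side of (3.2) vanishes for all but finitely many values of $\ell-\ell'$. For each of them it has at most simple poles, on the hyperplanes $\ell_i=\ell_j$. The residue is the integral of $z\bar w(t_i-t_j)$ against a function symmetric in $t_i,t_j$, which is zero.

The right side is thus an entire quotient of a Paley–Wiener function by a polynomial. It is therefore the transform of a smooth, symmetric, compactly supported density $\tilde H$. By Step 2, $(Hh-\tilde H)|\Delta|^2$ annihilates every $s_\nu\bar s_{\nu'}$. The Stone–Weierstrass theorem gives $Hh=\tilde H$. ∎

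We also need a rational identity. Let $W(x)=x(N-x)$, $0\le p<q<N$, $d=q-p$ and $\kappa\in\{0,1\}$. Put
$$c^0_{pq}=\frac d2+W(q)\mathbf 1_{d=1},\qquad c^1_{pq}=\frac{d-1}2+\frac{W(p+1)}{d-1}\mathbf 1_{d\ge2}-\frac{W(p)}{d+1},$$
$$g_{pq}(x)=\frac{-W(x+1)}{(x-p)(x-p+1)(x-q)(x-q+1)},$$
and, for $p<u<q$,
$$f_p(s)=\frac1{s-p}+\frac1{x-s},\qquad f_u(s)=\frac1{x-s}-\frac1{x+1-s},\qquad f_q(s)=-\frac1{s-q}-\frac1{x+1-s}.$$

**Lemma 3.2.** *Let $\mathcal R(s,s')$ be the sum of the residues of $g_{pq}\sum_{u+u'=p+q+\kappa}f_u(s)f_{u'}(s')$ at $x=p,\,q,\,s-1,\,s'-1$. Then*
$$\mathcal R=\frac1{(s-p)(s-q)(s'-p)(s'-q)}\left[\frac{2(d-\kappa)\,W\big(\frac{s+s'+1}2\big)}{(s-s')^2-1}+c^\kappa_{pq}\right].$$

*Proof.* The unselected poles are $p-1,q-1,s,s'$. When $d=1$, the point $x=p=q-1$ is not a pole. As a function of $s$, $\mathcal R$ is singular only through the explicit terms $1/(s-p)$ and $1/(s-q)$, or where a selected pole meets an unselected one. Since $f_p$ vanishes at $x=p$ and $f_q$ at $x=q-1$, this leaves simple poles at $s=p,q,s'\pm1$. Also $\mathcal R=O(s^{-2})$ at infinity. Multiplying by the full denominator therefore gives a symmetric polynomial of degree at most two in each variable.

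The pole at $s=s'+1$ comes from the $d-\kappa$ pairs with $u>p$ and $u'<q$. Its residue is $-(d-\kappa)g_{pq}(s')$. This agrees with the claimed formula, so the formula holds with some constant $c$.

To find $c$, we compute
$$L=\lim_{s\to\infty}s^2\mathcal R=\frac{c-(d-\kappa)/2}{(s'-p)(s'-q)}.$$
The pole $x=s-1$ contributes $-1/(s'-p)$ if $\kappa=0$ and $1/(s'-q)$ if $\kappa=1$. At the other poles, $s^2f_p,\ s^2f_u,\ s^2f_q$ tend to $p-x,\ 1,\ x+1-q$. Let $S$ be the resulting limit of $s^2\sum f_uf_{u'}$.

For $\kappa=0$,
$$S=\frac{(x-p)(x-q)}{(s'-q)(x-s')}+\frac{(x+1-p)(x+1-q)}{(s'-p)(x+1-s')}.$$
After multiplication by $g_{pq}$, all poles of the second term are selected, and it contributes $1/(s'-p)$. The first term has a selected pole only if $d=1$. It then contributes $W(q)/((s'-p)(s'-q))$. This gives $c^0_{pq}$.

For $\kappa=1$, up to terms regular at $s'=p$,
$$S=\frac{x-p-1}{x-s'}\mathbf 1_{d\ge2}-\frac{x-p}{x+1-s'}.$$
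Hence
$$\operatorname*{Res}_{s'=p}L=\mathbf 1_{d\ge2}\operatorname*{Res}_{p}g_{pq}+\operatorname*{Res}_{p-1}g_{pq}=-\frac{W(p+1)}{d(d-1)}\mathbf 1_{d\ge2}+\frac{W(p)}{d(d+1)},$$
which gives $c^1_{pq}$. ∎

We can now state the exact formula. By scaling, take $r=1$ and write $P=P_1$. Put $\xi=(y_p+y_q)/2$ and $\eta=(y_q-y_p)/2$. On the set $\eta>|\xi|$, which is the set $y_p<0<y_q$, define
$$F_d(\xi,\eta)=\frac2{d^2}(\cosh d\eta-\cosh d\xi),\qquad G_d(\xi,\eta)=\int_{|\xi|}^\eta\sinh(\eta-u)F_d(\xi,u)\,du,$$
$$\Phi^\kappa_{pq}=e^{-d\eta}\Big[2(d-\kappa)\,W\Big(\frac{p+q+1+\partial_\xi}2\Big)G_d+c^\kappa_{pq}F_d\Big].$$
Elsewhere set these functions to zero. They are continuous.

**Theorem 3.3.** *For every $N$ and all positive singular values, not all equal,*
$$E\|P\|_F^2=\sum_p\Pr(\tau_p<1)+\sum_{p<q}E\,\Phi^0_{pq},$$
$$E\|AP\|_F^2=N\,E\min(\tau_{N-1},1)-\sum_p\Pr(\tau_p>1)+\sum_{p<q}E\,\Phi^1_{pq}.$$

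*Proof.* By (3.1), $\|P\|_F\le C/|\Delta|$ locally uniformly in $\Sigma$. Hence $E[\|P\|_F^2;|\Delta|<\delta]\le C\langle\mathbf 1_{|\Delta|<\delta}\rangle$, which tends to zero with $\delta$, locally uniformly. Both sides of each formula are therefore continuous in $\Sigma$, and it suffices to treat the smooth case.

With $O_{ij}=\operatorname{Tr}E_iE_j^H$,
$$\|A^\kappa P\|_F^2=\operatorname{Tr}\big(A^\kappa P(A^\kappa)^H\big)-\sum_{t_i<1<t_j}O_{ij}(z_i\bar z_j)^\kappa. \tag{3.5}$$

*Step 1: a determinant.* For generic complex $\alpha,\beta$, let
$$\mathcal M=E\sum_{i\ne j}O_{ij}(z_i\bar z_j)^\kappa t_i^\alpha t_j^\beta .$$
Put $\zeta=z_1\bar z_2$ and $Z'=(z_3,\dots,z_N)$. By (3.1),
$$\mathcal M=-\frac1{(N-2)!}\big\langle\Delta(z_2,Z')\overline{\Delta(z_1,Z')}\,\zeta^{\kappa-1}t_1^\alpha t_2^\beta\,H(z_1,z_2;Z)\big\rangle .$$
Apply (3.2) to each coefficient of $H$, and write $x=\ell_i$. For $j=1,2$, the summand $(z-z_j)\overline{(w-z_j)}$ drops out at $z=z_1$, $w=z_2$, because the terms that contain it do not depend on $\ell_j$. The result is a linear combination of moments of the symmetric measure $h$. We may therefore compute as if $\langle t^m\rangle=\prod_jM_{m_j}$, with independent symbols $M_s$.

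Keep $x$ free for the moment. By Andréief's identity, integrating the factors $j\ge3$ and dividing by $(N-2)!$ gives $\sum_{j,j'=0}^{N-2}z_2^{j'}\bar z_1^{\,j}\operatorname{Cof}_{j'j}B$. Here $B$ is tridiagonal, with
$$B_{aa}=\zeta M_a\frac{x-a+1}{x-a}+M_{a+1}\frac{x-a-1}{x-a},\qquad B_{a,a+1}=-\bar z_2M_{a+1},\qquad B_{a+1,a}=-z_1M_{a+1}.$$
The matrix with entries $(x-a)(x-b)B_{ab}/(\zeta z_1^a\bar z_2^{\,b})$ is the Dirichlet Laplacian of a path with conductances $k_p=M_p\zeta^{-p}(x-p)(x-p+1)$, $0\le p<N$. Its $(j',j)$ cofactor is $k_0\cdots k_{N-1}\sum_{p\le j,j'<q}1/(k_pk_q)$. Therefore
$$z_2^{j'}\bar z_1^{\,j}\operatorname{Cof}_{j'j}B=(x-j)(x-j')\,t_1^jt_2^{j'}\sum_{p\le j,j'<q}\zeta^{p+q-j-j'-1}\frac{M_0\cdots M_{N-1}}{M_pM_q}\,g_{pq}(x). \tag{3.6}$$

*Step 2: the sum over $i$.* The $i$th term of (3.2) arises from the product over all $j$ by keeping the summand $-t_i/(x-\ell_i)$ in the $i$th factor and taking minus the residue at $x=\ell_i$.

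For $i\ge3$ and $\ell_i=a$, this produces $M_{a+1}\,\partial\operatorname{Cof}/\partial B_{aa}$ at $x=a$. At that point the derivative contains neither $M_a$ nor $M_{a+1}$. The full residue of the cofactor is $\zeta M_a-M_{a+1}$ times the same derivative. So we obtain minus the residue of the terms in (3.6) that lack $M_a$, namely those with $a\in\{p,q\}$.

Let $e=0$ or $1$ according as we take $\zeta$ or $-t_1$ from the factor $\zeta-t_1$, and define $e'$ likewise for $t_2$. Averaging over arguments forces the total power of $\zeta$ to vanish. Then $\ell_1=j+\alpha$ and $\ell_2=j'+\beta$, and
$$\mathcal M=\sum_{p<q}\ \sum_{j,j',e,e'}E\big[\tau_p^{\,j+e+\alpha-p}\tau_q^{\,j'+e'+\beta-q}\big]\operatorname{Res}^*\Big[g_{pq}\frac{(-1)^e(x-j)}{x-j-\alpha}\,\frac{(-1)^{e'}(x-j')}{x-j'-\beta}\Big].$$
The inner sum is over $p\le j,j'<q$ with $j+e+j'+e'=p+q+\kappa$. The residues are taken at $p$ and $q$, at $j+\alpha$ if $e=1$, and at $j'+\beta$ if $e'=1$.

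*Step 3: inversion.* The expectation of the last term of (3.5), with its sign, is
$$\frac1{(2\pi i)^2}\iint\frac{\mathcal M}{\alpha\beta}\,d\alpha\,d\beta,\qquad \operatorname{Re}\alpha=-3N,\quad \operatorname{Re}\beta=3N.$$
The integrals converge rapidly by smoothness. In each term put $u=j+e$ and $s=u+\alpha$, and similarly $u',s'$. Moving to common lines crosses no pole. Since
$$\frac{x-j}{\alpha(x-j-\alpha)}=\frac1{s-u}+\frac1{x+e-s},$$
the terms with the same $u$ add up to $f_u(s)$. We obtain
$$\sum_{p<q}\frac1{(2\pi i)^2}\iint E\big[\tau_p^{\,s-p}\tau_q^{\,s'-q}\big]\,\mathcal R(s,s')\,ds\,ds' .$$
Now $\tau_p^{s-p}\tau_q^{s'-q}=e^{-d\eta}e^{(s+s'-p-q)\xi+(s'-s)\eta}$. Apart from the factor $e^{-d\eta}$, the prefactor in Lemma 3.2 has inverse transform $F_d$. Dividing by $(s'-s)^2-1$ turns $F_d$ into $G_d$, and $s+s'$ acts as $p+q+\partial_\xi$. The result is $\sum E\Phi^\kappa_{pq}$.

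*Step 4: the first term of (3.5).* For $\kappa=0$ it counts the eigenvalues inside the circle. For $\kappa=1$ we need only its real part. We differentiate the identity
$$E\sum_i\min(\log t_i,0)=\sum_pE\min(y_p,0)$$
along $A\mapsto A(I+\delta A^HA/2)$. This is allowed because the eigenvalues are absolutely continuous in $\delta$ and $P$ is uniformly integrable. It gives
$$\operatorname{Re}E\operatorname{Tr}(APA^H)=\sum_pE\big[\|R_{N-p,\,\cdot}\|^2;\ \tau_p<1\big].$$
By unitary invariance, the $p$ off-diagonal entries of this row contribute equally.

Condition on the squared singular values $b_1\ge b_2$ of the $2\times2$ diagonal block that contains $\tau_p$ and $\tau_{p-1}$. Then $\tau_p$ is uniform on $[b_2,b_1]$ and $\tau_{p-1}=b_1b_2/\tau_p$. The off-diagonal entry of the block has squared modulus $(b_1-\tau_p)(\tau_p-b_2)/\tau_p$. Its contribution is therefore
$$\int_0^1[\Pr(\tau_p>u)-\Pr(\tau_{p-1}>u)]\,du=E\min(\tau_p,1)-E\min(\tau_{p-1},1).$$
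Multiply by $p$, add $E[\tau_p;\tau_p<1]$, and sum by parts to obtain the stated expression. ∎

**Example.** For $N=2$ we have $\Phi^1_{01}=0$. This can be checked directly. The quantity $O_{12}|z_1-z_2|^2=t_1+t_2-a_1-a_2$ does not depend on the arguments, so its product with $z_1\bar z_2$ averages to zero.

## 4. The dependence on the singular spectrum

For $1\le k<N$, put $n=N-k$ and define $\lambda>0$ by
$$\sum_j\theta_j=k,\qquad\theta_j=\frac{a_j}{a_j+\lambda}.$$
Set
$$v=\sum_j\theta_j(1-\theta_j),\qquad v_0=\frac{kn}N,\qquad\varepsilon^2=\frac1v-\frac1{v_0},\qquad r^2=\frac{\lambda k}n .$$
Here $v_0-v=\frac1N\sum_{i<j}(\theta_i-\theta_j)^2>0$. The radius $r$ is the one given by the Haagerup–Larsen law [24]. The quantity $\lambda k$ is the known asymptotic error of the randomized range finder [9, 10].

We consider any sequence of triples $(N,k,\Sigma)$ such that
$$\varepsilon\to0\qquad\text{and}\qquad\varepsilon v_0\to\infty. \tag{4.1}$$
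No limiting spectrum or bound on the condition number is assumed. The proofs show that about $1/\varepsilon$ of the $\tau_p$ can fall on either side of $r^2$. Condition (4.1) says that this number is large, but small compared with $k$ and $n$.

We first need the moments $\phi(p,s)=E\,\tau_p^{\,s-p}$. Related one-point formulas appear in [13, 14]. Below, $\mathrm e_i$ is the elementary symmetric polynomial and $a^{(j)}$ is $a$ with $a_j$ omitted.

**Lemma 4.1.** *For $-1<s<N$,*
$$\phi(p,s)=\frac{p!\,(N-1-p)!}{\Gamma(s+1)\Gamma(N-s)}\int_0^\infty\sum_j\frac{a_j\,\mathrm e_{N-1-p}(a^{(j)})}{a_j+w}\,\frac{w^s\,dw}{\prod_i(a_i+w)}, \tag{4.2}$$
*and $\phi(p,s)$ is log-concave in $p$. For $p<q$ and $s\ne s'$,*
$$E\,\tau_p^{\,s-p}\tau_q^{\,s'-q}=\phi(p,s)\phi(q,s')+\frac{(s-p)(s'-q)}{(q-p)(s-s')}\big[\phi(p,s)\phi(q,s')-\phi(p,s')\phi(q,s)\big]. \tag{4.3}$$

*Proof.* By continuity, assume that the $a_j$ are distinct. Integrating over the pattern row by row gives the Gelfand–Naimark formula
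$$\langle t^m\rangle=\frac{\det(a_i^{m_j})}{\Delta(a)}\,\frac{\Delta(0,\dots,N-1)}{\Delta(m)} .$$
By Cramer's rule, $\phi=L/L_0$. Here $L(p,s)$ is the coefficient of $x^p$ in the polynomial that interpolates $x^s$ at the $a_j$, and $L_0(p,s)=\prod_{j\ne p}\frac{s-j}{p-j}$. Replacing two exponents gives the ratio of the $2\times2$ determinants of $L$ and $L_0$, which is (4.3).

For $-1<s<0$, we have $x^s=-\frac{\sin\pi s}\pi\int_0^\infty\frac{w^s\,dw}{w+x}$. The interpolant of $1/(w+x)$ is
$$\frac1{w+x}\Big(1-\prod_j\frac{a_j-x}{a_j+w}\Big).$$
Its coefficient of $x^p$ is $(-1)^pw^{-p-1}\Pr(S_w>p)$, where $S_w$ is a sum of independent Bernoulli variables with means $w/(a_j+w)$. Integration by parts and the reflection formula give (4.2). It extends analytically to $-1<s<N$.

By (4.2), the numbers $\binom{N-1}p\phi(p,s)$ are the coefficients of a polynomial $\sum_jC_j\prod_{i\ne j}(x+a_i)$ with all $C_j>0$. Its roots are real by interlacing. Newton's inequalities give log-concavity. ∎

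**Lemma 4.2.** *Assume (4.1), scale so that $r=1$, and write $\hat p=\varepsilon(p-n)$.*

*(i) Suppose $p<q$ and $\hat p,\hat q$ converge. Then the moment generating function of $(y_p,y_q)/\varepsilon$ converges everywhere to that of two independent unit normals with means $\lim\hat p$ and $\lim\hat q$.*

*(ii) For $p\le n$, $E[e^{y_p/\varepsilon};y_p>0]\le Ce^{-|\hat p|}$. For $p\ge n$, $E[e^{-y_p/\varepsilon};y_p<0]\le Ce^{-|\hat p|}$.*

*Proof.* Since $1/(\varepsilon v)=\varepsilon+1/(\varepsilon v_0)\to0$, we have $1/\varepsilon=o(v)$. With $w=e^u$, the integral in (4.2) becomes $\int e^{su-K(u)}g_p(u)\,du$, where $K(u)=\sum_i\log(a_i+e^u)$ and $0\le(\log g_p)'\le1$. We have $|K'''|\le K''$. At $u=\log\lambda$ we have $K'=n$ and $K''=v$.

For bounded $\hat s$, the saddle point is thus $\log\lambda+o(1)$. By Laplace's method, the integral is asymptotic to $g_p(\log\lambda)\sqrt{2\pi/v}\,e^{I(s)}$, where $I$ is the Legendre transform of $K$.

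The same computation applies when all $a_j=1$. In that case $\phi\equiv1$, and we call the transform $I_0$. Comparing the two cases and using $\phi(p,p)=1$ gives
$$\phi(p,s)\sim e^{\Theta(s)-\Theta(p)},\qquad\Theta=I-I_0 .$$
Here $\Theta'(n)=\log r^2=0$. Also $\Theta''=(v_0-v)/(vv_0)$, with $v,v_0$ evaluated at the saddle. Each of $v$, $v_0$ and $|\theta_i-\theta_j|$ changes by a factor $1+o(1)$ when $u$ moves by $o(1)$. Hence, uniformly for bounded $\hat p,\hat s$,
$$\phi(p,s)=(1+o(1))\,e^{(\hat s^2-\hat p^2)/2}.$$

Because $\log\phi$ is concave in $p$, its slopes converge as well. The bracket in (4.3) is therefore $o(\varepsilon d)$. Its coefficient is $O(1/(\varepsilon d))$ for fixed $\hat s\ne\hat s'$. This proves (i) off a line, and by convexity everywhere.

Concavity also gives $\phi(p,n\pm1/\varepsilon)\le Ce^{-|\hat p|}$ for all $p$, which implies (ii). ∎

**Theorem 4.3.** *Assume (4.1). The number of eigenvalues outside $|z|=r$ differs from $k$ by $O(1/\varepsilon)=o(k)$ in mean, and the following hold.*

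*(a) For the oblique projector,*
$$E\operatorname{Var}(t(AP_r))\sim\frac2{\sqrt\pi}\,\varepsilon k\cdot\lambda k,\qquad E\|P_r\|_F^2\sim\frac2{\sqrt\pi}\,\varepsilon k(N-k).$$

*(b) For the orthogonal projector on the left, $E\operatorname{Var}(t((I-\Pi)A))\sim\lambda k$.*

*(c) If also $k=o(N)$, then $E\operatorname{Var}(t(A(I-\Pi)))\sim E\operatorname{Var}(t(A))$.*

*In particular, the ratio of the variances in (a) and (b) is asymptotic to $2\varepsilon k/\sqrt\pi$, which tends to infinity.*

*Proof.* Scale so that $r=1$, and thus $\lambda k=n$. The count of eigenvalues follows by summing Lemma 4.2(ii) over $p$. By Lemma 2.2, it suffices to treat Frobenius norms.

*(a)* The single sums in Theorem 3.3 are $O(N)$. We must show that $\sum E\Phi^\kappa_{pq}\sim\frac2{\sqrt\pi}\varepsilon W(n)$. Since $\varepsilon W(n)=N\varepsilon v_0$, errors of size $O(N\log(\varepsilon v_0))$ are negligible.

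*Bounds.* Let $m=(\eta-|\xi|)_+$ and $\bar m=\min(m,1/(d-1))$. We have
$$e^{-d\eta}F_d=d^{-2}(1-e^{dy_p})_+(1-e^{-dy_q})_+\le\bar m/d,\qquad \partial_\xi G_d=-\tfrac2d\sinh(d\xi)(\cosh m-1).$$
Together with $\sinh u\le ue^u$, these give
$$d\,e^{-d\eta}G_d\le\bar m^3,\qquad d\,e^{-d\eta}|\partial_\xi G_d|\le C\bar m^2,\qquad d\,e^{-d\eta}|\partial^2_\xi G_d|\le C(d\bar m^2+\bar m).$$

Let $\delta=\varepsilon\operatorname{dist}(n,[p,q])$ and $\varepsilon_d=\min(\varepsilon,1/d)$. Since $m=\min(-y_p,y_q)_+$, Lemma 4.2 gives $E\bar m^j\le C\varepsilon_d^je^{-\delta}$ for $j=1,2,3$. For fixed $d$, at most $C\min(d,v_0)$ pairs have $\delta=0$. Hence
$$\sum_p\varepsilon_d(1+\delta)e^{-\delta}\le C\quad\text{for each }d,\qquad\sum_{p<q}\varepsilon_d^2(1+\delta)e^{-\delta}\le C\log(\varepsilon v_0). \tag{4.4}$$
Also $|W'|\le N$ on $[0,N]$, and $|p-n|,|q-n|\le(1+\delta)/\varepsilon_d$. By (4.4), we may replace the operator $W(\frac{p+q+1+\partial_\xi}2)$ in $\Phi^\kappa_{pq}$ by the number $W(n)$.

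*The term with $G_d$.* The expression $\varepsilon^{-1}\sum_{p<q}2(d-\kappa)E[e^{-d\eta}G_d]$ is a Riemann sum in $(\hat p,\hat q)$. With $b=\hat q-\hat p$, it is dominated by the integrable function $C\min(1,b^{-3})e^{-\delta}$.

After rescaling by $\varepsilon$, the function $dG_d$ tends to $\int_{|\xi|}^\eta(\eta-u)^2\sinh(bu)\,du$. By Lemma 4.2(i), $\xi$ and $\eta$ become independent normals of variance $\frac12$, with means $(\hat p+\hat q)/2$ and $b/2$. Integrating over the first mean and then over $\xi$, we find the limit
$$\frac4{\sqrt\pi}\int_0^\infty\!\!\int_0^\infty e^{-\eta^2-b^2/4}\int_0^\eta u(\eta-u)^2\sinh(bu)\,du\,d\eta\,db=\frac4{\sqrt\pi}\sum_{j\ge0}\frac{2^j(j+1)!}{(2j+5)!!}=\frac4{3\sqrt\pi}.$$
Here we expanded $\sinh$. The terms of the series are the successive differences of $2^j(j+1)!/(2j+3)!!$.

*The term with $F_d$.* Write $c^\kappa_{pq}=\gamma_dW(p)+O(d+N/d)$. For $\kappa=0$ we have $\gamma_d=\mathbf 1_{d=1}$. For $\kappa=1$ we have $\gamma_1=-\frac12$ and $\gamma_d=2/(d^2-1)$ for $d\ge2$. In both cases $\sum\gamma_d=1$. By (4.4), the remainder $O(d+N/d)$ contributes $O(N)$.

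We claim that for every $d$ and every $L\ge0$,
$$\sum_{p:\ \delta\ge L}E[e^{-d\eta}F_d]\le C\varepsilon e^{-L}. \tag{4.5}$$
The pairs with $p<n<q$ contribute at most $Cd\varepsilon_d^2\le C\varepsilon$. For $q\le n$, put $\Psi(y)=(1-e^{-dy})_+$. Symmetry of $h$ gives
$$E[\Psi(y_q)\tau_p^d]=E[\Psi(y_p)\tau_p^d]=E(\tau_p^d-1)_+ .$$
Therefore
$$d^2E[e^{-d\eta}F_d]=E\Psi(y_q)-E\big[(1-\Psi(y_q))(\tau_p^d-1)_+\big]\le E\Psi(y_q)-E\Psi(y_p)+E[\Psi(y_p)\Psi(y_q)].$$
Summed over $p$, the first two terms telescope to at most $d$ terms. Since $\Psi(y)\le dy_+$, Lemma 4.2(ii) gives the required bound. The case $p\ge n$ is symmetric, and (4.5) follows.

It follows that $\sum_p|p-n|\,E[e^{-d\eta}F_d]\le C$. For $d\le1/\varepsilon$ use (4.5), and for larger $d$ use (4.4). So replacing $W(p)$ by $W(n)$ costs $O(N)$. For each fixed $d$, (4.5) and Lemma 4.2(i) give
$$\varepsilon^{-1}\sum_pE[e^{-d\eta}F_d]\to\frac1{\sqrt\pi}\int_0^\infty e^{-\eta^2}\int_{-\eta}^\eta(\eta^2-\xi^2)\,d\xi\,d\eta=\frac2{3\sqrt\pi}.$$
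We sum against $\gamma_d$ by dominated convergence. The two limits add up to $2/\sqrt\pi$, which proves (a).

*(b)* The matrix $R_{[n]}^HR_{[n]}$ is invariant under unitary conjugation, and its first diagonal entry is $\tau_{n-1}$. Given its eigenvalues $b_1\ge\dots\ge b_n$, this entry has mean $\bar b=\frac1n\sum b_j$ and variance $\sum(b_j-\bar b)^2/(n(n+1))$. Lemma 4.2(i) gives $E(\tau_{n-1}-1)^2=O(\varepsilon^2)$. Thus $\bar b\to1$ and $b_1/n\to0$ in $L^2$.

In the first coupling of Theorem 2.3, let
$$\Lambda=\log|\det R_{[n]}|^2-\log|\det T_{[n]}|^2\ge0 .$$
The second logarithm is distributed as the sum of the $n$ smallest $y_p$. Hence, by Lemma 4.2(ii),
$$E\Lambda\le\sum_{p<n}E(y_p)_++\sum_{p\ge n}E(-y_p)_+\le C .$$
Since all singular values are ordered in the coupling,
$$0\le\|R_{[n]}\|_F^2-\|T_{[n]}\|_F^2\le\min(b_1\Lambda,\ n\bar b).$$
After division by $n$, the right side tends to zero in probability and is bounded in $L^2$. So $E\|T_{[n]}\|_F^2\sim n=\lambda k$.

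*(c)* Let $T'$ and $R'$ be the leading $k\times k$ blocks. Then $\|A(I-\Pi)\|_F^2=\|A\|_F^2-\|T'\|_F^2$ and $E\|R'\|_F^2=\frac kN\|A\|_F^2$. In the second coupling, $\|T'\|_F^2\le e^{\Lambda'}\|R'\|_F^2$, where $\Lambda'=\log|\det T'/\det R'|^2\ge0$. The full determinant is fixed, so $E\Lambda'=E\Lambda\le C$. The ratio $\|T'\|_F^2/\|A\|_F^2\le1$ therefore tends to zero in probability and in mean. ∎

**Remark 2.** For the Ginibre ensemble, $\varepsilon^2\approx1/k$. Integrating the local overlap formula of Chalker and Mehlig [15] across the circle gives $\frac2{\sqrt\pi}\sqrt k\,(N-k)$. This is an independent check of the constant in (a).

We now evaluate the theorem on two model spectra, with $\log N\ll k\ll N$.

- For $\sigma_j=1/j$, comparison with integrals gives $\lambda k\sim\pi^2/(4k)$ and $\varepsilon^2\sim1/k$. This is the inverse of a matrix with linearly growing singular values, close to the low spectra reported in [1].
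- For $\sigma_j=1/\sqrt j$, which is also a model spectrum of [1], we get $\lambda k\sim\log(N/k)$ and $\varepsilon^2\sim1/(k\log(N/k))$.

Both satisfy (4.1). The leading terms of the expected variance are as follows.

| Remainder | $\sigma_j=1/j$ | $\sigma_j=1/\sqrt j$ |
|---|---|---|
| Undeflated | $\pi^2/6$ | $\log N$ |
| $k$ singular triplets removed | $1/k$ | $\log(N/k)$ |
| $(I-\Pi)A$ | $\pi^2/(4k)$ | $\log(N/k)$ |
| $A(I-\Pi)$ | $\pi^2/6$ | $\log N$ |
| $AP_r$ | $\pi^{3/2}/(2\sqrt k)$ | $\frac2{\sqrt\pi}\sqrt{k\log(N/k)}$ |

For the second spectrum, the dominant eigenvectors are asymptotically as good as singular vectors with one projector, and far worse than no deflation with another.

Finally, suppose that the singular values lie in a fixed compact subset of $(0,\infty)$ and have empirical variance bounded below. For $\sqrt N\ll k\le N/2$ we have $\varepsilon\asymp N^{-1/2}$ and $\lambda k\asymp N$. Oblique deflation then multiplies the undeflated variance by a factor of order $k/\sqrt N$, which reaches order $\sqrt N$.

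## 5. Application to the trace of an inverse

Let $A=M^{-1}$, and let $\mu_1,\dots,\mu_k$ be the eigenvalues of $M$ of smallest modulus. Let $Q$ be an orthonormal basis of the corresponding right eigenvectors. Since $\operatorname{Tr}(\Pi A)=\sum1/\mu_i$, the estimator of Corollary 2.4 is
$$\sum_{i=1}^k\frac1{\mu_i}+\mathbf z^H(I-QQ^H)M^{-1}\mathbf z .$$
It needs no left eigenvectors and no additional solves. The projector must act on the solution. By Theorem 4.3(c), applying it only to the right-hand side gives asymptotically no gain when $k\ll N$.

In the model, all off-diagonal entries of a remainder have the same second moment. A fixed probing or dilution pattern therefore multiplies all the expected variances above by the same factor.

These results assume exact eigenvectors and Haar singular vectors. The Wilson–Dirac operator has additional structure, and we report no numerical experiments. For Lattice QCD, the results are predictions that remain to be tested.

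## 6. Conclusion

In the random unitary model, dominant eigenvectors span a good deflation space. Projected orthogonally out of the range, they do at least as well as the randomized range finder, in every unitarily invariant norm and for every spectrum. The poor performance of the usual eigenvector deflation comes from its oblique projector. We computed its mean squared norm exactly and showed that it inflates the variance by the unbounded factor $2\varepsilon k/\sqrt\pi$, which can be read off from the singular values.
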